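# A One-Point Proof of Convergence in Multi-block Parameter Calibration

Claude

*Autonomous unpublished manuscript*

Multi-block calibration, introduced by Jeong, Xu, Berahas, Byon, and Cetin, updates groups of parameters in turn, each by gradient descent on its own loss function. Its main convergence theorem states that the block gradients tend to zero when the losses are bounded below, the block gradients are $L_b$-Lipschitz, the fixed step sizes lie in $(0,1/L_b]$, and the blocks satisfy a non-competing condition. This study proves that theorem from one application of the mean value theorem and the convergence of a bounded monotone sequence. The device is a square-root parametrization of the gradient step, under which the unknown intermediate point cancels. The proof needs no preliminary lemma, quadratic upper bound, integral, or sum. It retains the sharp descent constant, so the known rates for strongly convex and convex losses follow under their original hypotheses.

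*Key words:* Gradient descent, mean value theorem, nonlinear optimization

## 1. Introduction

Computer models of physical systems contain parameters that must be estimated from data, and different parameters may be informed by different data. In a building energy model, for instance, the heating parameters matter only in months when the heating is on. For such problems, Jeong et al. (2023) proposed *multi-block calibration* (M-BC). The method assigns a loss function to each block of parameters and applies gradient descent (GD) to the blocks in cyclic order.

Their principal guarantee, Theorem 1 in both their paper and this one, concerns nonconvex losses. They derive it from a block-wise descent lemma. That lemma rests on the bound

$$
f(y)\le f(x)+\nabla f(x)^T(y-x)+\frac L2\|y-x\|^2 \tag{1}
$$

for a function $f$ with an $L$-Lipschitz gradient, where $\|\cdot\|$ is the Euclidean norm. A complete proof along these lines establishes (1), specializes it to a gradient step, accumulates the result over the iterations, and passes to the limit.

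This study gives a direct argument. Its contributions are the following.

- We prove Theorem 1 for the whole range of step sizes, including $1/L_b$, by inspecting the gradient at a single intermediate point of a step. The proof takes two paragraphs (Section A.1).
- Under the same smoothness and step-size assumptions, with a fixed number of inner steps, the gradient of a block tends to zero exactly when its loss decrease per cycle does. This replaces the summability hypothesis in Corollary 1 of Jeong et al. (2023) with a necessary and sufficient condition.
- We verify that the shorter argument loses nothing, in that their two rate theorems follow with the same hypotheses and constants.

Section 2 reviews earlier proofs, and Section 3 sets up the algorithm. Section 4 states the results and compares the arguments. Section 5 gives two examples, and Section 6 concludes. All proofs appear in the supplementary document after the references.

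## 2. Literature Review

With one block, Theorem 1 is the classical convergence theorem for GD with a constant step (Polyak 1963). The relevant benchmarks therefore include the proofs of that theorem.

### 2.1. Convergence Proofs for Gradient Descent

The prevailing approach proves (1) by integrating the gradient along a segment and then substitutes $y=x-\alpha\nabla f(x)$. Recent expositions include Garrigos and Gower (2023, Lemmas 2.25 and 2.28) and Weissmann (2026, Lemma 2.2.2 and Theorem 2.2.8). Jeong et al. (2023) take (1) as known and apply it to each inner step. Deledalle (2018) works instead through the convexity of $\frac L2\|x\|^2-f(x)$, which requires preparatory lemmas of its own.

Closest to this study is Armijo (1966), who uses the mean value theorem and then the convergence of the decreasing function values. We borrow both ingredients. However, the direct use of the mean value theorem guarantees a decrease of only $\alpha(1-\alpha L)\|\nabla f(x)\|^2$. This bound is zero at $\alpha=1/L$, so it does not give Theorem 1 at full strength.

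### 2.2. Other Related Studies

Our square-root parametrization is equivalent to Cauchy's mean value theorem with comparison function $t^2$, a classical device for deriving the Lagrange remainder in Taylor's formula. We have not seen it applied directly to a gradient step, although so elementary an observation may have been made before.

The passage from a one-step decrease to convergence rates is standard, and we claim no novelty for it. We follow Polyak (1963) and Karimi et al. (2016) for strongly convex losses, and Beck and Teboulle (2009) for convex losses. In related work, Tran and Vicente (2026) study stochastic alternation over blocks and objectives. Their nonconvex analysis also starts from (1).

## 3. Problem Formulation

Let $\theta=(\theta_1,\dots,\theta_B)$ with $\theta_b\in\mathbb R^{p_b}$, and write $\theta_{-b}$ for the blocks other than the $b$th. Block $b$ has a real-valued loss $F_b(\theta)=F_b(\theta_b;\theta_{-b})$, and $\nabla F_b$ denotes its gradient in $\theta_b$. In calibration, $F_b$ is a mean squared error over a subset of the data, but this form plays no role below.

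We work in the setting of the convergence analysis of Jeong et al. (2023, Section 5.2). Gradients are exact, and block $b$ has a fixed step size $\alpha_b$ and a fixed number $M_b\ge1$ of inner steps. An outer iteration takes $\theta^k$ to $\theta^{k+1}$ by visiting $b=1,\dots,B$ in order. While block $b$ is visited, the others are held at

$$
\theta_{-b}^{k+1}=(\theta_1^{k+1},\dots,\theta_{b-1}^{k+1},\theta_{b+1}^{k},\dots,\theta_B^{k}).
$$

Each argument concerns one block at a time, so Table 1 suppresses the index $b$.

**Table 1** Notation for a fixed block $b$

| Symbol | Meaning |
|---|---|
| $f_k(x)=F_b(x;\theta_{-b}^{k+1})$ | Loss of the block while it is visited |
| $x_k=\theta_b^k$ | Value of the block before the visit |
| $\alpha,\ M,\ L$ | The constants $\alpha_b,\ M_b,\ L_b$ |
| $D_k=f_k(x_k)-f_k(x_{k+1})$ | Decrease achieved during the visit |

In this notation, M-BC obtains $x_{k+1}$ from $x_k$ by $M$ *inner steps*, each of the form

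$$
x\longmapsto x^+=x-\alpha g,\qquad g=\nabla f_k(x). \tag{2}
$$

## 4. Convergence Properties in Multi-block Calibration

We state the nonconvex, strongly convex, and convex results in turn, and then compare our proof with the earlier ones.

### 4.1. Convergence Analysis

All results use the following assumption.

**ASSUMPTION 1.** *Each $F_b$ is bounded below and differentiable in $\theta_b$. There is a constant $L_b\in(0,\infty)$ such that, for every $\theta_{-b}$ and all $u,v\in\mathbb R^{p_b}$,*

$$
\|\nabla F_b(u;\theta_{-b})-\nabla F_b(v;\theta_{-b})\|\le L_b\|u-v\|.
$$

Jeong et al. (2023) also assume that $F_b$ is continuously differentiable and has a stationary point. These further hypotheses are not needed.

**THEOREM 1 (General nonconvex case).** *Let Assumption 1 hold with $\alpha_b\in(0,1/L_b]$ for every $b$. Assume the non-competing condition*

$$
F_b(\theta^k)\ge F_b(\theta_b^k;\theta_{-b}^{k+1}),\qquad
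F_b(\theta_b^{k+1};\theta_{-b}^{k+1})\ge F_b(\theta^{k+1}) \tag{3}
$$

*for every $k\ge0$ and every $b$. Then each block satisfies*

$$
\lim_{k\to\infty}\|\nabla F_b(\theta_b^k;\theta_{-b}^{k+1})\|=0. \tag{4}
$$

The idea of the proof is visible for $f(x)=Lx^2/2$ and $\alpha=1/L$. The step lands on the minimizer, where the slope is zero. The direct mean value argument fails because it cannot exclude an intermediate point close to the landing point. Now retrace the step backward, covering a fraction $\sqrt s$ of it by time $s$. This loss becomes linear in $s$, so every intermediate point gives the same answer. For a general loss, the Lipschitz condition turns this identity into an inequality in the required direction.

The proof also identifies what is needed when (3) is dropped.

**COROLLARY 1.** *Let Assumption 1 hold, and fix a block $b$ with $\alpha_b\in(0,1/L_b]$. Then (4) holds for this block if and only if $D_k\to0$.*

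Corollary 1 of Jeong et al. (2023) obtains (4) from $\sum_kD_k<\infty$. Example I in Section 5 shows that $D_k\to0$ is strictly weaker.

For the rates, let $z_k$ be a minimizer of $f_k$, assumed to exist. Let $\theta^*$ be a point at which each block minimizes its own loss given the other blocks, and put $E_k=F_b(\theta^k)-F_b(\theta^*)$. Both rate theorems of Jeong et al. (2023) assume that, for some $c_1>0$,

$$
|E_{k+1}|\le c_1\{f_k(x_{k+1})-f_k(z_k)\}\qquad\text{for all }k\ge0. \tag{5}
$$

We state them for an arbitrary fixed block.

**THEOREM 2 (Strongly convex case).** *Let Assumption 1 and (5) hold with $\alpha\in(0,1/L]$, and let every $f_k$ be $\mu$-strongly convex with $\mu>0$. Assume that $f_k(x_k)-f_k(z_k)\le c_2|E_k|$ for all $k\ge0$, where $c_2>0$ and $\rho=c_1c_2(1-\alpha\mu)^M<1$. Then*

$$
|E_k|\le\rho^k|E_0|\qquad\text{for all }k\ge0.
$$

**THEOREM 3 (Convex case).** *Let Assumption 1 and (5) hold with $\alpha\in(0,1/L]$, and let every $f_k$ be convex. Assume that $\|x_{k+1}-z_{k+1}\|\le\|x_{k+1}-z_k\|$ for all $k\ge0$. Then*

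$$
\frac1k\sum_{l=1}^k|E_l|\le\frac{c_1\|x_0-z_0\|^2}{2\alpha kM}\qquad\text{for all }k\ge1.
$$

Adding the non-competing condition recovers Corollaries 2 and 3 of Jeong et al. (2023).

**COROLLARY 2.** *Assume (3). Under the hypotheses of Theorem 2, $E_k\le\rho^kE_0$ for $k\ge0$. Under those of Theorem 3, $E_k\le c_1\|x_0-z_0\|^2/(2\alpha kM)$ for $k\ge1$.*

### 4.2. Comparison with Other Proofs

Table 2 compares the routes to Theorem 1, each counted from the Lipschitz assumption.

**Table 2** Routes to the nonconvex theorem

| Route | Preparation required | Covers $\alpha=1/L$ |
|---|---|---|
| Standard proof for GD | Bound (1), by integration | Yes |
| Jeong et al. (2023) | Bound (1), then a lemma summing it over inner steps | Yes |
| Deledalle (2018) | Convexity of an auxiliary function | Yes |
| Direct mean value argument, as in Armijo (1966) | None | No |
| This study | None | Yes |

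The direct mean value argument can be repaired by splitting the step in half. That costs a second application of the theorem, and at $\alpha=1/L$ it gives the descent constant $\alpha/4$, which is too small for the deductions of Theorems 2 and 3. The square-root parametrization gives $\alpha/2$ in one application. The quadratic in Section 4.1 shows that this constant is sharp.

The earlier proofs are already short, so the saving is modest in absolute terms. The principle that a loss bounded below cannot keep decreasing by a fixed amount is common to all of them. The simplification consists in reaching that principle with the tools of the direct mean value argument, while keeping the step-size range and the constant of the original analysis.

## 5. Examples

Two examples mark the scope of the results.

(a) **Example I** (vanishing gradients without summable decreases). Take two scalar blocks with

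$$
F_1(u,v)=\tfrac12(u-v)^2,\qquad F_2(u,v)=\tfrac12\big(v-\sqrt{1+u^2}\big)^2,
$$

and $L_b=\alpha_b=M_b=1$. Assumption 1 holds. An outer iteration first sets $u\leftarrow v$ and then $v\leftarrow\sqrt{1+u^2}$. From $\theta^0=(0,1)$ we obtain $\theta^k=(\sqrt k,\sqrt{k+1})$. For the first block,

$$
D_k=\tfrac12\big(\sqrt{k+1}-\sqrt k\big)^2\sim\frac1{8k},
$$

and the second block has the same decreases with $k$ shifted by one. Corollary 1 therefore applies to both blocks, although $\sum_kD_k=\infty$.

(b) **Example II** (vanishing gradients without convergent iterates). Jeong et al. (2023) informally describe (4) as convergence to a stationary point. Their formal conclusion is (4), and the hypotheses do not imply that $\theta^k$ converges. Take $B=1$, so that (3) holds with equality, and $F_1(x)=1/(1+x^2)$. This loss is positive, satisfies $|F_1''|\le2$, and has $0$ as its only stationary point. For $x_0>0$ and $\alpha\in(0,1/2]$, the iterates increase. By (4), a finite limit would be a positive stationary point, so $x_k\to\infty$.

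## 6. Conclusion

For losses that are bounded below and block-wise smooth, with non-competing blocks and fixed step sizes at most $1/L_b$, the block gradients of M-BC tend to zero. We proved this theorem by applying the mean value theorem once along a reparametrized step. The same estimate yields the known rates under their additional hypotheses, as well as an exact criterion for vanishing gradients when the blocks compete. Like the original analysis, this study does not cover the finite-difference gradients and line search used in implementations.

## Supplementary Document

Throughout, we fix a block $b$ and use the notation of Table 1.

### A.1. Proof for Theorem 1

Consider any inner step $x^+=x-\alpha g$, where $g=\nabla f_k(x)$. The function $s\mapsto f_k(x^++\sqrt s\,\alpha g)$ is continuous on $[0,1]$ and differentiable on $(0,1)$. The mean value theorem supplies a point $s=t^2$ with $0<t<1$ such that, for $y=x^++t\alpha g$,

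$$
f_k(x)-f_k(x^+)=\frac{\alpha}{2t}\,\nabla f_k(y)^Tg\;\ge\;\frac{\alpha}{2t}\Big(\|g\|^2-(1-t)\|g\|^2\Big)=\frac\alpha2\|g\|^2. \tag{A.1}
$$

The inequality follows from Cauchy–Schwarz, because $\|\nabla f_k(y)-g\|\le L\|y-x\|=L\alpha(1-t)\|g\|\le(1-t)\|g\|$.

Thus the first inner step lowers $f_k$ by at least $\frac\alpha2\|\nabla f_k(x_k)\|^2$, and no later one raises it. By (3),

$$
F_b(\theta^k)-F_b(\theta^{k+1})\;\ge\;f_k(x_k)-f_k(x_{k+1})\;\ge\;\frac\alpha2\|\nabla f_k(x_k)\|^2. \tag{A.2}
$$

The sequence $F_b(\theta^k)$ is therefore nonincreasing. It is bounded below, so it converges, and the left side of (A.2) tends to zero. This proves (4). ∎

### A.2. Proof for Corollary 1

Put $\gamma_k=\|\nabla f_k(x_k)\|$. The second inequality of (A.2) does not use (3), so $D_k\ge\alpha\gamma_k^2/2$.

Conversely, since $\alpha L\le1$, the gradient of $f_k$ has norm at most $2\|g\|$ on the whole segment of a step (2). Hence the polygonal path from $x_k$ to $x_{k+1}$ has length at most $\alpha(1+2+\dots+2^{M-1})\gamma_k\le\alpha2^M\gamma_k$, and the gradient norm along it is at most $2^M\gamma_k$. The mean value theorem on each segment gives $D_k\le\alpha4^M\gamma_k^2$. The two bounds show that $\gamma_k\to0$ if and only if $D_k\to0$. ∎

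### A.3. Proof for Theorem 2

For any inner step, strong convexity and completion of the square give

$$
f_k(x)-f_k(z_k)\le g^T(x-z_k)-\frac\mu2\|x-z_k\|^2\le\frac{\|g\|^2}{2\mu}.
$$

With (A.1), this yields $f_k(x^+)-f_k(z_k)\le(1-\alpha\mu)\{f_k(x)-f_k(z_k)\}$. The factor is nonnegative because $\mu\le L$. Applying this $M$ times, together with (5) and the hypothesis on $c_2$, we obtain

$$
|E_{k+1}|\le c_1(1-\alpha\mu)^M\{f_k(x_k)-f_k(z_k)\}\le\rho|E_k|.
$$

The result follows by induction. ∎

### A.4. Proof for Theorem 3

For any inner step, (A.1) and convexity give

$$
f_k(x^+)-f_k(z_k)\le g^T(x-z_k)-\frac\alpha2\|g\|^2=\frac{\|x-z_k\|^2-\|x^+-z_k\|^2}{2\alpha}.
$$

No inner step raises $f_k$, so the left side is at least $f_k(x_{k+1})-f_k(z_k)$. By (5), it is therefore at least $|E_{k+1}|/c_1$. Adding over the $M$ inner steps and using the distance hypothesis gives

$$
\frac{2\alpha M}{c_1}|E_{k+1}|\le\|x_k-z_k\|^2-\|x_{k+1}-z_k\|^2\le\|x_k-z_k\|^2-\|x_{k+1}-z_{k+1}\|^2.
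$$

Over the first $k$ outer iterations, the right side telescopes to at most $\|x_0-z_0\|^2$. Dividing by $2\alpha kM/c_1$ gives the result. ∎

### A.5. Proof for Corollary 2

By (A.2), the sequence $E_k$ is nonincreasing. In the setting of Theorem 2 it tends to zero, so it is nonnegative and the absolute values may be removed. In the setting of Theorem 3, monotonicity gives $E_k\le\frac1k\sum_{l=1}^k|E_l|$, and that theorem bounds the right side. ∎
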